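\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cp}{\xrightarrow{P}}
\newcommand{\yh}{\hat{\y}(\x)}
\newcommand{\ys}{\y^{*}(\x)}

\begin{document}
\title{The sharp number of labels for consistency\\ of logistic classifier chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logistic classifier chain predicts $K_n$ labels by maximizing an estimate of their joint distribution, built from $K_n$ logistic regressions fitted on $n$ observations. Teisseyre (2016) proved that the prediction converges to the true joint mode if $K_n^4\log(K_n)/n\to0$. We show that $K_n=o(n^{2/3})$ suffices, for the same estimator and under the same remaining assumptions. This condition is optimal: for every $c_0>0$ there are models with $K_n\sim c_0n^{2/3}$ in which the prediction is wrong with probability tending to one. If the parameters do not depend on $n$, the optimal condition is $K_n=O(n^{2/3})$. The failure is caused by the bias of maximum likelihood. A nearest neighbour rule is consistent on the support of the features with no separate condition on $K_n$.

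\medskip
\noindent\textbf{Keywords:} classifier chains, logistic regression, joint mode estimation, growing dimension, second-order bias
\end{abstract}

\section{Introduction}

In multi-label classification an object with features $\x$ receives a vector of binary labels $\y=(y_1,\ldots,y_K)'$, such as the topics of a document or the functions of a gene. Under the subset 0/1 loss the best prediction is the joint mode $\ys=\arg\max_{\y}P(\y|\x)$. Classifier chains \citep{Read2011,Dem2010} estimate it through the factorization
\begin{equation}\label{chain}
P(\y|\x)=\prod_{k=1}^{K}P(y_k|\x,y_1,\ldots,y_{k-1}),
\end{equation}
with one binary classifier for each factor. Logistic regression is a standard choice of classifier; see \citet{Read2021} for a review.

This paper asks how many labels a logistic chain can handle with $n$ observations. \citet[Theorem 1]{Teisseyre2016} proved that the estimated mode is consistent when $K_n^4\log(K_n)/n\to0$, under a margin condition, a moment condition and an eigenvalue condition. He also remarked that the exponent $4$ can be lowered to $3$ for sparse label vectors. We know of no later improvement of this theorem. The generalization bounds of \citet{Liu2015} and \citet{Moura2018} concern classification error rather than recovery of the mode. Bounds for learning logistic autoregressive models in Hellinger or Kullback--Leibler divergence \citep{Foster2024,Doron2026} grow linearly with the number of parameters. A chain has about $K_n^2/2$ parameters, so bounds of this form are informative only when $K_n=o(\sqrt n)$.

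More is known about a single regression with $d$ parameters. The scale $d\approx n^{2/3}$ appears, up to logarithms, in the expansions of M-estimators by \citet{Portnoy1985} and \citet{Mammen1989}. For logistic regression with a fixed design and bounded logits, \citet{Li2026} obtain an expansion with an explicit second-order bias at sample sizes of order $d^{3/2}$, again up to logarithms. \citet{Chardon2024} treat larger dimensions under regularity conditions on a random design. These results do not settle our question. The errors of $K_n$ regressions must be combined, and the margin condition forces unbounded logits when $K_n\to\infty$. Moreover, the design is generated by the chain itself, so an unfavourable design for one regression is not a counterexample for the chain.

We determine the optimal condition. First, we prove consistency for $K_n=o(n^{2/3})$, and for $K_n=O(n^{2/3})$ if the parameters do not change with $n$. In particular, the number of fitted parameters may be much larger than $n$. Secondly, we construct chains which show that neither condition can be relaxed. Finally, we observe that on the support of the features the restriction belongs to the estimator and not to the problem.

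Section \ref{sec:model} fixes the notation. The consistency theorem is stated in Section \ref{sec:upper} and its optimality in Section \ref{sec:lower}. Section \ref{sec:nn} treats the nearest neighbour rule. Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} collects the proofs.

\section{The logistic chain model}\label{sec:model}

We use the setting of \citet{Teisseyre2016}. The pairs $(\x^{(i)},\y^{(i)})\in\mathbb R^p\times\{0,1\}^{K_n}$, $i=1,\ldots,n$, are independent and identically distributed. The dimension $p$ and the law of the features are fixed, and the first feature equals $1$. With $\sigma(s)=1/(1+e^{-s})$ and $\z_k=(\x',y_1,\ldots,y_{k-1})'$, the model is
\begin{equation}\label{model}
P(y_k=1|\x,y_1,\ldots,y_{k-1})=\sigma(\eta_k),\qquad \eta_k=\z_k'\theta_k,\qquad k=1,\ldots,K_n.
\end{equation}
We call $\eta_k$ the logit of $y_k$. The order of the labels is known. The parameters may depend on $n$. If they are the first $K_n$ terms of one infinite sequence, we speak of a \emph{fixed chain}.

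Let $\hat\theta_k$ be the maximum likelihood estimator in the logistic regression of $y_k$ on $\z_k$. Substituting it in (\ref{chain}) and (\ref{model}) gives $\hat P(\y|\x)$, whose maximizer is $\yh$. The negative Hessian of the $k$-th log-likelihood at the true parameter is
\[
H_k=\sum_{i=1}^n\dot\sigma(\theta_k'\z_k^{(i)})\,\z_k^{(i)}\z_k^{(i)\prime}.
\]
Dots denote derivatives and primes denote transposition. We write $\|v\|_H^2=v'Hv$, and $\I$ denotes an indicator. A \emph{prefix} is an initial segment $\uu$ of a label vector, and $P(\uu|\x)$ is its probability. The positive constants $c,C$ may change from line to line.

\section{Consistency of the estimated joint mode}\label{sec:upper}

Bounding the error of the product (\ref{chain}) by the sum of the errors of its factors costs a factor $K_n$. The following elementary Lemma avoids this loss. It applies to the probability of any prefix, because $1-\sigma(s)=\sigma(-s)$.

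\begin{Lemma}\label{L:stab}
Let $Q=\prod_{k\le K}\sigma(\eta_k)$ and $\tilde Q=\prod_{k\le K}\sigma(\tilde\eta_k)$, where $\max_k|\tilde\eta_k-\eta_k|\le\delta$. Then
\[
Q^{\exp(\delta)}\le\tilde Q\le Q^{\exp(-\delta)}\qquad\text{and}\qquad|\tilde Q-Q|\le\delta/e .
\]
\end{Lemma}
\begin{proof}
Put $f(t)=-\sum_k\log\sigma(\eta_k+t(\tilde\eta_k-\eta_k))$. Since $1-\sigma\le-\log\sigma$, we have $|\dot f|\le\delta f$. Hence $e^{-\delta}f(0)\le f(1)\le e^{\delta}f(0)$, and the derivative of $e^{-f}$ is at most $\delta fe^{-f}\le\delta/e$ in absolute value.
\end{proof}

Our main result follows. It is proved in Section \ref{pf:upper}.

\begin{Theorem}\label{T:upper}
Fix $\x\in\mathbb R^p$ and suppose that:
\begin{enumerate}
\item for some $\epsilon>0$ and all large $n$, $P[\ys|\x]>P[\y|\x]+\epsilon$ whenever $\y\ne\ys$;
\item $E\|\x^{(i)}\|^2<\infty$;
\item either (a) $K_n=o(n^{2/3})$, or (b) the chain is fixed and $K_n=O(n^{2/3})$;
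\item $P[\min_{k\le K_n}\lambda_{\min}(H_k/n)\ge c_1]\to1$ for some $c_1>0$.
\end{enumerate}
Then all the $\hat\theta_k$ exist and are unique with probability tending to one,
\begin{equation}\label{sup}
\max_{\y\in\{0,1\}^{K_n}}|\hat P(\y|\x)-P(\y|\x)|\cp0,
\end{equation}
and $P[\yh=\ys]\to1$. Assumption 1 is needed only for the last assertion.
\end{Theorem}

Assumptions 1, 2 and 4 are those of \citet[Theorem 1]{Teisseyre2016}. Assumption 3 replaces his requirement that $K_n$ be monotone with $K_n^4\log(K_n)/n\to0$. Besides Lemma \ref{L:stab}, the proof uses two facts. First, at most $n$ prefixes of a given length have probability at least $1/n$, and the logits need to be controlled only at these. Such pruning was used for fast inference by \citet{Dem2012}. Secondly, the error of a logit at a given prefix consists of a linear term, roughly of size $\sqrt{K_n/n}$, and a remainder, roughly of size $K_n^{3/2}/n$. Lemma \ref{L:mle} gives this expansion with exponential confidence and with no logarithmic loss in the term $K_n^{3/2}/n$.

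For bounded features the proof gives a rate, so the margin may shrink.

\begin{Corollary}\label{C:rate}
If the features are bounded and assumptions 3(a) and 4 hold, then with probability tending to one the maximum in (\ref{sup}) is at most
\[
C\Big(\sqrt{K_n\log(n)/n}+K_n^{3/2}/n\Big).
\]
Thus $\yh$ remains consistent if $\epsilon$ is replaced by any $\epsilon_n$ of larger order than this bound.
\end{Corollary}

\section{Optimality of the condition on the number of labels}\label{sec:lower}

Both parts of assumption 3 are best possible, even with one non-constant feature and a test point of positive probability.

\begin{Theorem}\label{T:lower}
Let the feature vector be $(1,X)'$ with $X$ uniform on $\{0,1,2,3\}$, and let $\x=(1,1)'$.
\begin{enumerate}
\item[(a)] For every $c_0>0$ there are a non-decreasing sequence $K_n\sim c_0n^{2/3}$ and models (\ref{model}) satisfying assumptions 1, 2 and 4, for which $P[\yh=\ys]\to0$.
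\item[(b)] For every sequence $M_n\to\infty$ there are a fixed chain and a non-decreasing sequence $K_n$, with $K_n\le M_nn^{2/3}$ for large $n$, satisfying assumptions 1, 2 and 4, for which $\liminf_nP[\yh=\ys]=0$.
\end{enumerate}
Along the sample sizes at which the failure occurs, all the $\hat\theta_k$ exist with probability tending to one.
\end{Theorem}

The proof is in Section \ref{pf:lower}. The difficulty is that assumptions 1 and 4 pull in opposite directions. The first makes almost all labels nearly deterministic along the mode. The second requires every label to be noisy on a fixed fraction of the sample, and it also bounds $\|\theta_k\|$ (see Section \ref{pf:nn}). Our chain therefore has a deterministic regime and a noisy one.

\subsection{Construction of the chain}\label{sec:constr}

Apart from the first label, labels come in consecutive triples, whose members have types $a=1,2,3$. Put
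\[
(t_1,t_2,t_3)=(1,2,-2),\qquad(g_1,g_2,g_3)=(4,-3,-1),
\]
so that $\sum g_a=\sum g_at_a=0$, $g_1+g_2=-g_3=1$ and $\sum g_a^2=26$. Let $\ell_0$ be a sufficiently large absolute integer. There are three kinds of labels.
\begin{itemize}
\item The \emph{seed} $y_1$ has a constant logit $-\vartheta$, where $|\vartheta|\le1$. Put $D_{\ell_0-1}=2y_1-1$.
\item For $\ell=\ell_0,\ell_0+1,\ldots$, \emph{layer} $\ell$ consists of $\ell^{40}$ triples. Its labels of type $a$ have logit
\[
X+t_aA_\ell D_{\ell-1},
\]
where the gains $A_\ell\in\{\ell,\ell^4\}$ are chosen in Lemma \ref{L:gain}. Put $D_\ell=\sum_ag_a\bar y_{\ell,a}$, where $\bar y_{\ell,a}$ is the average of the labels of type $a$ in layer $\ell$.
\item A \emph{block} with parameters $(m,\alpha,\gamma)$ consists of $m$ triples, inserted directly after layer $\ell=\lfloor m^{1/50}\rfloor>\ell_0$. Its labels of type $a$ have logit
\[
X+t_a\log(m/\gamma)D_\ell+\alpha g_a/\sqrt m .
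\]
We require $1/m\le\gamma\le1$, at most one block after each layer, and $\sum\alpha^2\le1$ over all blocks.
\end{itemize}
Every initial segment of this sequence of labels is a model of the form (\ref{model}).

\subsection{The source of the error}

Let $\y^+$ have seed $1$ and all triples equal to $(1,1,0)$, and let $\y^-=\one-\y^+$. When the $\gamma$'s have a small sum, these two vectors carry almost all the probability. On a small but fixed fraction of the sample, however, $D_\ell$ stays near zero and the labels remain noisy. These observations produce a second-order bias, of the kind computed by \citet{Cordeiro1991}. At the prefixes of $\y^\pm$ it has order $m^{3/2}/n$. The fitted chain then overestimates the probability of leaving $\y^+$ or $\y^-$ inside a block. The effect is stronger for $\y^-$, and it reverses the order of the two vectors.

\section{Joint mode estimation without a growth condition}\label{sec:nn}

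Theorem \ref{T:lower} concerns maximum likelihood. To see that another estimator can do better, consider the classical nearest neighbour rule \citep{Stone1977}. Let $\tilde\y(\x)$ be a most frequent label vector among the $q_n$ observations whose features are closest to $\x$, with ties in distance broken by index.

\begin{Theorem}\label{T:nn}
Let $\x$ lie in the support of the features, and let $q_n\to\infty$ and $q_n/n\to0$. Under assumptions 1 and 4 alone, $P[\tilde\y(\x)=\ys]\to1$.
\end{Theorem}

The proof is in Section \ref{pf:nn}. In particular, this rule succeeds on the models of Theorem \ref{T:lower}. Unlike Theorem \ref{T:upper}, the statement does not cover points outside the support.

\section{Conclusions}\label{sec:concl}

Under the assumptions of \citet{Teisseyre2016}, the threshold for consistency of the maximum likelihood chain is $n^{2/3}$ labels, in place of the earlier sufficient order $(n/\log n)^{1/4}$. The boundary order is admissible for fixed chains and inadmissible in general. Optimality is meant in the worst case over the model, and particular chains may tolerate more labels. It remains open whether a bias correction of the individual regressions raises the threshold under the same assumptions.

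\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{T:upper}}\label{pf:upper}

Let $L=L_n\ge K_n+p+\|\x\|^2$ be such that $L\log(n)/n\to0$ and
\[
T_n:=\frac1n\sum_{i=1}^n\|\x^{(i)}\|^2\,\I\{\|\x^{(i)}\|^2>L\}\cp0 .
\]
By assumption 2, the latter holds whenever $L\to\infty$. Call a prefix $\uu$ \emph{heavy} if $P(\uu|\x)\ge1/n$, and put $\z(\uu)=(\x',\uu')'$.

Fix $k$ and condition on the vectors $\z_i=\z_k^{(i)}$. The responses $y_k^{(i)}$ are then independent. Suppose that $\lambda_{\min}(H_k)\ge c_1n$ and $T_n\le c_1/64$; both events are determined by the $\z_i$. We apply Lemma \ref{L:mle} with $G=\{i:\|\x^{(i)}\|^2\le L\}$. For $i\in G$ we have $\|\z_i\|^2\le2L$, and for $i\notin G$ we have $\|\z_i\|^2\le2\|\x^{(i)}\|^2$. Removing the terms $i\notin G$ from $H_k$ thus lowers its eigenvalues by at most $nT_n/2$, so the matrix $H$ of the Lemma has $\lambda_{\min}(H)\ge c_1n/2$. We may take $h=4L/(c_1n)$, and then
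\[
\omega\le\frac{4\sqrt L}{c_1n}\sum_{i\notin G}\|\x^{(i)}\|\le\frac{4T_n}{c_1}\le\frac1{16}.
\]
Let $\mathcal Z$ consist of the $\z_i$ with $i\in G$ and the $\z(\uu)$ with $\uu$ heavy of length $k-1$, so that $|\mathcal Z|\le2n$. Take $t=3\log n$. The failure probabilities in Lemma \ref{L:mle}, summed over $k$, are at most $K_n(4n+1)n^{-3}\to0$. Hence, with probability tending to one, all the $\hat\theta_k$ exist and are unique, and for all $k$ and all heavy $\uu$ of length $k-1$,
\begin{equation}\label{logit}
|\z(\uu)'(\hat\theta_k-\theta_k)|\le\delta_n:=C\Big(\sqrt{\frac{L\log n}{n}}+\frac{L^{3/2}}{n}+\frac{L^3}{n^2}+T_n\Big).
\end{equation}

If $\y$ is heavy, so are its prefixes, and Lemma \ref{L:stab} gives $|\hat P(\y|\x)-P(\y|\x)|\le\delta_n/e$. Otherwise let $\uu$ be the shortest prefix of $\y$ that is not heavy. All proper prefixes of $\uu$ are heavy, so $\hat P(\y|\x)\le\hat P(\uu|\x)\le1/n+\delta_n/e$. Therefore
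\begin{equation}\label{rate}
\max_{\y}|\hat P(\y|\x)-P(\y|\x)|\le\delta_n/e+1/n .
\end{equation}

\emph{Case (a).} Take $L=K_n+p+\|\x\|^2+\sqrt n$. Then $\delta_n\cp0$, which gives (\ref{sup}).

\emph{Case (b).} The same $L$ gives $\delta_n\le C_0$ with probability tending to one, for some constant $C_0$. Fix $\tau\in(0,1)$. In the infinite chain, the prefixes of probability at least $\tau$ form a tree. It has at most $1/\tau$ maximal branches, because incomparable prefixes are disjoint events. Along an infinite branch the probabilities decrease to a positive limit. Choose $k_0$ larger than the length of every finite maximal branch, and so large that on each infinite branch the limit is at least $1-\tau$ times the probability at length $k_0$.

Case (a) applies to the first $\min(k_0,K_n)$ labels, so we need only consider $K_n>k_0$ and $n>1/\tau$. Suppose $P(\y|\x)\ge\tau$. The product of the factors of (\ref{chain}) with $k>k_0$ then lies in $[1-\tau,1]$. By Lemma \ref{L:stab} its estimate lies in $[1-e^{C_0}\tau,1]$. So the error at $\y$ is at most $e^{C_0}\tau+o_P(1)$, uniformly in such $\y$. If $P(\y|\x)<\tau$, we apply Lemma \ref{L:stab} to the shortest prefix of $\y$ with probability below $\tau$, and obtain $\hat P(\y|\x)\le\tau^{\exp(-C_0)}$. Since $\tau$ is arbitrary, (\ref{sup}) follows.

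Finally, under assumption 1 the two modes agree as soon as the maximum in (\ref{sup}) is at most $\epsilon/2$. \qed

\subsection{Proof of Corollary \ref{C:rate}}

In (\ref{logit}) and (\ref{rate}) take $L=K_n+C$, with $C\ge p+\|\x\|^2$ so large that $T_n=0$. \qed

\subsection{Proof of Theorem \ref{T:lower}}\label{pf:lower}

We work with the infinite chain of Section \ref{sec:constr}. Here $c$ and $C$ do not depend on $\vartheta$ or on the blocks. Let $\varepsilon_k=y_k-\sigma(\eta_k)$; these are martingale differences. Define $N_\ell$ like $D_\ell$, with $\varepsilon_k$ in place of $y_k$. Since $|\ddot\sigma|<1/10$ and $\sum|g_a|t_a^2=20$, Taylor's formula gives $|\sum_ag_a\sigma(X+t_a\zeta)|\le\zeta^2$ for all $\zeta$. Hence
\begin{equation}\label{rec}
|D_\ell-N_\ell|\le(A_\ell D_{\ell-1})^2 .
\end{equation}

Call layer $\ell$ \emph{calm} if $|D_\ell|\le\ell^{-19}$, and \emph{frozen} if $|D_\ell|=1$. Call it \emph{regular} if $|N_\ell|\le\ell^{-19}/2$ and if, in case $\pm A_\ell D_{\ell-1}\ge\ell$, all its labels agree with $\y^\pm$. By Hoeffding's inequality and a union bound, given the past, layer $\ell$ is irregular with probability at most
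\[
2e^{-\ell^2/52}+3\ell^{40}e^{3-\ell}\le e^{-\ell/2}.
\]
A regular layer following a frozen one is frozen. By (\ref{rec}), a regular layer following a calm one is calm. We first choose the gains so that other states are rare.

\begin{Lemma}\label{L:gain}
There are gains $A_\ell\in\{\ell,\ell^4\}$ such that, for every $\ell$, layer $\ell$ is calm or frozen with probability at least $1-Ce^{-c\ell}$.
\end{Lemma}
\begin{proof}
Blocks do not affect the layers, and replacing $\vartheta=0$ by another value at most doubles probabilities. So let $\vartheta=0$. Draw the gains independently and uniformly from their two values. Let $\pi_\ell$ be the probability, over gains and labels, that layer $\ell$ is neither calm nor frozen.

Suppose layers $\ell,\ldots,\ell+4$ are regular. If $|D_{\ell-1}|\ge\ell^{-3}$ and $A_\ell=\ell^4$, all five are frozen. If $|D_{\ell-1}|<\ell^{-3}$ and all five gains take the lower value, then (\ref{rec}) bounds $|D_\ell|,\ldots,|D_{\ell+3}|$ by constant multiples of $\ell^{-4},\ell^{-6},\ell^{-10},\ell^{-18}$, and layer $\ell+4$ is calm. These five gains are independent of $D_{\ell-1}$, so
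\[
\pi_{\ell+4}\le\tfrac{31}{32}\pi_{\ell-1}+5e^{-\ell/2}.
\]
Thus $\sum_\ell e^{c\ell}\pi_\ell<\infty$ for some $c>0$. By Fubini's theorem, the corresponding sum is finite for almost every choice of the gains. We fix one such choice.
\end{proof}

Next we verify assumption 4. Call the seed together with layer $\ell_0$ the \emph{head}. Let $\cE$ be the event that at most one label of the head equals $1$ and all later layers are regular. On $\cE$ all layers are calm and all logits are bounded by a constant. Let $\Theta_{kl}$ be the coefficient of $y_l$ in $\eta_k$ if $l$ is outside the head, and $\Theta_{kl}=0$ otherwise.

\begin{Lemma}\label{L:nondeg}
For every function $f$ on $\{0,1,2,3\}$ and every finitely supported vector $v$,
\[
E\big[\I_{\cE}(f(X)+v'\y)^2\big]\ge c\Big\{\|v\|^2+\|\Theta'v\|^2+E\big(f(X)+\sigma(X)\one'v\big)^2\Big\}.
\]
\end{Lemma}
\begin{proof}
Until the last paragraph of this proof, constants do not depend on $\ell_0$. Let $\chi$ be the vector equal to $\alpha g_a/\sqrt m$ at the labels of type $a$ of each block, and zero elsewhere. Then $\|\chi\|^2\le26$.

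Let $k$ be a label whose logit involves $D_\ell$, where $\ell\ge\ell_0$. There are at most $C\ell^{50}$ such labels. On $\cE$,
\[
|\eta_k-X|\le C\ell^{-15},\qquad|\eta_k-X-(\Theta\varepsilon)_k-\chi_k|\le C\ell^{-26}.
\]
For $\ell>\ell_0$ the second bound holds because $|D_\ell-N_\ell|\le C\ell^{-30}$ by (\ref{rec}). For $\ell=\ell_0$ it holds because $|D_{\ell_0}|\le4\ell_0^{-40}$. By Taylor's formula, on $\cE$ and outside the head,
\[
y_k=\sigma(X)+\dot\sigma(X)\{(\Theta\varepsilon)_k+\chi_k\}+\varepsilon_k+R_k,\qquad\|R\|^2\le C\sum_{\ell\ge\ell_0}\ell^{50-52}\le C/\ell_0 .
\]

Write $v=v_0+v_1$, where $v_0$ is the part of $v$ on the head. Note that $\Theta'v_0=0$. Condition on $X$ and on a value $s$ of the head with at most one $1$. On $\cE$ we have $f(X)+v'\y=M+v_1'R$, where $M=\mu_s(X)+u(X)'\varepsilon$ and
\[
\mu_s(X)=f(X)+v_0's+\sigma(X)\one'v_1+\dot\sigma(X)\chi'v_1,\qquad u(X)=v_1+\dot\sigma(X)\Theta'v .
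\]
The conditional probability of $\cE^c$ is at most $\delta=\sum_{\ell>\ell_0}e^{-\ell/2}$, and on $\cE$ the logits outside the head lie in $[-1,4]$. Orthogonality of martingale differences gives $E[M^2|X,s]\ge c(\mu_s^2+\|u\|^2)$. Azuma's inequality gives $E[M^4|X,s]\le C(\mu_s^2+\|u\|^2)^2$. By the Cauchy--Schwarz inequality,
\[
E\big[\I_\cE(f(X)+v'\y)^2\,\big|\,X,s\big]\ge\tfrac12(c-C\sqrt\delta)\big(\mu_s(X)^2+\|u(X)\|^2\big)-C\|v_1\|^2/\ell_0 .
\]
Since $\dot\sigma(0)\neq\dot\sigma(1)$, we have $\|u(0)\|^2+\|u(1)\|^2\ge c(\|v_1\|^2+\|\Theta'v\|^2)$. So, for $\ell_0$ large, the sum of the left sides over the four values of $X$ is at least
\[
c\big\{E\mu_s(X)^2+\|v_1\|^2+\|\Theta'v\|^2\big\}.
\]

Now fix $\ell_0$. Each of the pairs $(X,s)$ above has probability at least $c$. The coordinates of $v_0$ are the differences $\mu_s-\mu_0$ for unit vectors $s$. Moreover, $|\mu_0(X)-f(X)-\sigma(X)\one'v|\le C\|v\|$. The assertion follows.
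\end{proof}

The functions $1,X,\sigma(X)$ are linearly independent (Lemma \ref{L:indep}). Hence, for any vector $v$ of the dimension of $\z_k$, with label part $v_y$,
\begin{equation}\label{nondeg}
E[\I_\cE(v'\z_k)^2]\ge c\big\{\|v\|^2+\|\Theta'v_y\|^2+(\one'v_y)^2\big\}.
\end{equation}
In particular $I_k:=EH_k/n$ satisfies $\lambda_{\min}(I_k)\ge c$ for all $k$. Since $\|\z_k\|^2\le K_n+10$, the matrix Chernoff inequality (Lemma \ref{L:conc}) shows that whenever $K_n\le n^{3/4}$ for large $n$,
\begin{equation}\label{chernoff}
\max_{k\le K_n}\big\|I_k^{-1/2}(H_k/n)I_k^{-1/2}-\mathrm{Id}\big\|\cp0 .
\end{equation}
Thus assumption 4 holds for all such $K_n$. Assumption 2 is immediate. The next Lemma computes the effect of the bias.

\begin{Lemma}\label{L:bias}
Let $\nu\ne0$ be the number defined in Lemma \ref{L:indep}. There are absolute constants $c_2>0$ and $\gamma_0\in(0,10^{-3}]$ with the following property. Fix $\vartheta$, finitely many blocks, and numbers $\kappa>0$, $\gamma\in(0,\gamma_0]$ and $\alpha$ with $\alpha\nu>0$, such that the total $\sum\alpha^2$ is at most $1$. Add the block $(m,\alpha,\gamma)$ with $m=\lfloor(\kappa n)^{2/3}\rfloor$, and end the chain with it. Then all the $\hat\theta_k$ exist with probability tending to one, and
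\[
\log\frac{\hat P(\y^-|\x)}{\hat P(\y^+|\x)}\le\log\frac{P(\y^-|\x)}{P(\y^+|\x)}-c_2\kappa|\alpha|\gamma+o_P(1).
\]
\end{Lemma}

\begin{proof}
Below, ``the block'' is the last one. It follows layer $\ell=\lfloor m^{1/50}\rfloor$ and is preceded by $d_0=O(\ell^{41})=o(m)$ labels. Given $X$ and these labels, the labels of the block are independent. Let $\cC\supset\cE$ be the event that layer $\ell$ is calm. On $\cC$ all logits of the block equal $X+O(\ell^{-18})$. Put
\[
\langle F_1,F_2\rangle=E[\I_\cC\,\dot\sigma(X)F_1F_2],\qquad\lambda=\langle1,\dot\sigma(X)\rangle\ge c .
\]

For $0\le j<m$, consider the label $y_k$ of type 1 which follows $j$ complete triples of the block. We drop the index $k$ from $\z_k,\eta_k,\theta_k,H_k$ and $I_k$. Put $\tau=j/m$ and $J=E[\I_\cC\dot\sigma(X)\z\z']$. Let $\z^\pm$ be the value of $\z$ at $(\x,\y^\pm)$. Let $\g$ be the vector equal to $g_a/\sqrt m$ at the coordinates of $\z$ which are labels of type $a$ in the block, and zero elsewhere. All order symbols are uniform in $j$; for $O_P$ and $o_P$ this means that the probability bounds are uniform. They may depend on the quantities fixed in the Lemma, whereas $c$ and $C$ do not.

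Apply Lemma \ref{L:mle} as in Section \ref{pf:upper} with $L=K_n+10$, so that $G$ contains all observations. Write $\hat\theta-\theta=H^{-1}s+\rho$, $\xi_i=\z_i'H^{-1}s$ and $r_i=\z_i'\rho$. With probability tending to one, simultaneously for all $j$,
\begin{equation}\label{apriori}
\max_i|\xi_i|+|(\z^\pm)'H^{-1}s|=O(m^{-1/4}\sqrt{\log n}),\qquad\|\rho\|_H^2/n+\|\rho\|_J^2=O(1/m).
\end{equation}
The bound on $\|\rho\|_J$ uses (\ref{chernoff}) and $J\preceq2I$.

\medskip\noindent
\emph{Step 1: reduction to one direction.}
Let $\|v\|_J=O(1)$, and let $B_a$ be the sum of the coordinates of $v$ at the labels of type $a$ in the block. By (\ref{nondeg}), $\|v\|$, $\one'v_y$ and $\|\Theta'v_y\|$ are $O(1)$. The first two bounds give
\begin{equation}\label{sumB}
B_1+B_2+B_3=O(\sqrt{d_0})=o(\sqrt m).
\end{equation}
At a label of type $a$ in layer $\ell$, the coordinate of $\Theta'v_y$ is $g_a\ell^{-40}\log(m/\gamma)(t_1B_1+t_2B_2+t_3B_3)$. So the third bound gives $\sum_at_aB_a=O(\ell^{20})=o(\sqrt m)$. The vector $(g_a)$ spans the orthogonal complement of $(1,1,1)$ and $(t_a)$. Therefore $B_a=g_a\sqrt m\,\g'v/26+o(\sqrt m)$. Up to $O(\sqrt{d_0})$ we have $(\z^+)'v=B_1+B_2$ and $(\z^-)'v=B_3$. Taking $v=\sqrt m\rho$, we obtain on the event (\ref{apriori})
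\begin{equation}\label{defb}
(\z^\pm)'\rho=\mp b+o(1),\qquad\text{where }b=b_j:=-\sqrt m\,\g'\rho/26=O(1).
\end{equation}

\medskip\noindent
\emph{Step 2: the score equation.}
In Steps 2--4 let $j\ge\sqrt m$. Put $u=J^{-1}\g$, $U=u'\z$ and $U_i=u'\z_i$. By (\ref{nondeg}), $\|u\|+\|u\|_J\le C$, and so $|U_i|\le C\sqrt m$. With $\eta^{(i)}=\z_i'\theta$ and $w_i=\dot\sigma(\eta^{(i)})$ we have $s=\sum_iw_i\xi_i\z_i$. The score equation in the direction $u$ is therefore
\begin{equation}\label{score}
\frac{\sqrt m}{n}\sum_{i=1}^nU_i\big\{\sigma(\eta^{(i)}+\xi_i+r_i)-\sigma(\eta^{(i)})-w_i\xi_i\big\}=0 .
\end{equation}
Since $n=O(\ell^{75})$, Lemma \ref{L:gain} shows that, with probability tending to one, layer $\ell$ is calm or frozen in every observation.

Consider an observation with $D_\ell=\pm1$. Each label of its block differs from $\y^\pm$ with probability at most $C\gamma/m$. The probability of at least $q$ differences is thus at most $C^q/q!$. So, with probability tending to one, all such observations have at most $\sqrt m$ differences, and $\|\z_i-\z^\pm\|=o(\sqrt m)$. By (\ref{apriori}) and (\ref{defb}), $\xi_i+r_i=\mp b+o(1)$. We also have $w_i\le\exp(\mp\eta^{(i)})\le C\gamma/m$. Apply the inequality $|\sigma(a+\zeta)-\sigma(a)|\le e^a|e^\zeta-1|$ with $a=\mp\eta^{(i)}$. It shows that the frozen observations contribute to (\ref{score}) at most
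\[
C\gamma|e^b-1|+o_P(1)
\]
in absolute value.

Write $\sum_\cC$ and $\max_\cC$ for sums and maxima over the calm observations. We claim that $\max_\cC|U_i|=o_P(\sqrt m)$. The coordinates before the block contribute $O(\sqrt{d_0})$ to $U_i$. The conditional means of the labels in the block contribute $o(\sqrt m)+O(\sqrt m\,\ell^{-18})$, by (\ref{sumB}) applied to $u$. The centred labels contribute at most $\log n$ for all $i$, with probability tending to one, by Hoeffding's inequality. This proves the claim. Also $n^{-1}\sum_\cC U_i^2=O_P(1)$ by Markov's inequality, and $n^{-1}\sum_\cC r_i^2=O_P(1/m)$ by (\ref{apriori}).

The expression in braces in (\ref{score}) equals
\[
w_ir_i+\tfrac12\ddot\sigma(\eta^{(i)})\xi_i^2+O(r_i^2+|r_i\xi_i|+|\xi_i|^3).
\]
Over the calm observations, the remainder contributes $o_P(1)$ to (\ref{score}). For $r_i^2$ this follows from the claim, and for the other two terms from (\ref{apriori}) and the Cauchy--Schwarz inequality. Replacing $w_i$ by $\dot\sigma(X^{(i)})$ in the linear term also costs $o_P(1)$. The vector $n^{-1}\sum_\cC\dot\sigma(X^{(i)})U_i\z_i$ has mean $Ju=\g$ and mean squared error $O(m/n)=o(1)$. As $\sqrt m\|\rho\|=O_P(1)$, the linear term contributes $\sqrt m\,\g'\rho+o_P(1)=-26b+o_P(1)$. Altogether,
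\begin{equation}\label{score2}
\Big|26b-\frac{\sqrt m}{2n}Q\Big|\le C\gamma|e^b-1|+o_P(1),\qquad Q:=\sum\nolimits_\cC U_i\ddot\sigma(\eta^{(i)})\xi_i^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: the quadratic term.}
Put $\tilde\z_i=H^{-1/2}\z_i$ and $V=\sum_\cC U_i\ddot\sigma(\eta^{(i)})\tilde\z_i\tilde\z_i'$, so that $Q=s'H^{-1/2}VH^{-1/2}s$. Since $|\ddot\sigma|\le\dot\sigma$, we have $\|V\|\le\max_\cC|U_i|$. Given the design, $Q$ is a quadratic form in independent centred Bernoulli variables. Its conditional variance is at most
\[
2\operatorname{tr}(V^2)+\sum_iw_i(\tilde\z_i'V\tilde\z_i)^2\le(2+\max_i\|\tilde\z_i\|^2)\dim(\z)\|V\|^2=o_P(m^2).
\]
Its conditional mean is $\sum_\cC U_i\ddot\sigma(\eta^{(i)})\z_i'H^{-1}\z_i$. Since $\z'I^{-1}\z\le Cm$, it follows from (\ref{chernoff}) and Chebyshev's inequality that
\[
Q/m=E\big[\I_\cC\,U\ddot\sigma(X)\,\z'I^{-1}\z/m\big]+o_P(1).
\]

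Let $W_a$ be the space of vectors with zero sum supported on the $j$ labels of type $a$ in the block. Let $\eta_{[a]}$ be the common logit of these labels and $\bar y_a$ their average. By conditional independence, $Iv=\lambda_av$ for $v\in W_a$, where $\lambda_a=E[\dot\sigma(\eta)\dot\sigma(\eta_{[a]})]$. By Lemma \ref{L:gain}, $\lambda_a=\lambda+o(1)$. Hence
\[
\z'I^{-1}\z=\sum_{a=1}^3j\bar y_a(1-\bar y_a)/\lambda_a+h_0,
\]
where $h_0$ comes from the orthogonal complement of $W_1\oplus W_2\oplus W_3$. That complement has dimension $d_0+5$, so $E[\dot\sigma(\eta)h_0]=d_0+5$. As $0\le h_0\le Cm$, we get $E[\I_\cC h_0^2]=o(m^2)$. Furthermore, $j\ge\sqrt m$ implies
\begin{equation}\label{avg}
E[\I_\cC(\bar y_a-\sigma(X))^2]=o(1).
\end{equation}
Thus $\z'I^{-1}\z/m-3\tau\dot\sigma(X)/\lambda$ tends to zero in mean square on $\cC$, and
\begin{equation}\label{Qlim}
Q/m=(3\tau/\lambda)\langle U,\ddot\sigma(X)\rangle+o_P(1).
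\end{equation}

\medskip\noindent
\emph{Step 4: the sign of the bias.}
Let $v_*'\z$ be the projection of $\ddot\sigma(X)$ on the linear functions of $\z$ with respect to $\langle\cdot,\cdot\rangle$, and let $\psi=\ddot\sigma(X)-v_*'\z$. Then $\|v_*\|\le C$ and $\langle U,\ddot\sigma(X)\rangle=u'Jv_*=\g'v_*$. Lemmas \ref{L:nondeg} and \ref{L:indep} give $\langle\psi,\psi\rangle\ge c$.

On $\cC$, Taylor's formula and the identities for $g_a$ and $t_a$ give
\[
\g'\z=\g'\varepsilon+26\alpha\tau\dot\sigma(X)+O(\sqrt m\,\ell^{-36}),
\]
and the last term is $o(1)$. Conditional independence gives $\langle\g'\varepsilon,\psi\rangle=-\lambda\g'v_*+o(1)$. Since $\langle\g'\z,\psi\rangle=0$, we obtain
\[
\lambda\,\g'v_*=26\alpha\tau\langle\dot\sigma(X),\psi\rangle+o(1).
\]
The residual $\psi$ is orthogonal to $1$, $X$ and $\bar y_1$, so $\langle\sigma(X),\psi\rangle=o(1)$ by (\ref{avg}). By the definition of $\nu$,
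\[
\langle\dot\sigma(X),\psi\rangle=\nu\langle\ddot\sigma(X),\psi\rangle+o(1)=\nu\langle\psi,\psi\rangle+o(1).
\]
We substitute these identities in (\ref{Qlim}) and (\ref{score2}) and use $m^{3/2}/n\to\kappa$. This gives
\[
|b-b^0|\le C\gamma|e^b-1|+o_P(1),\qquad b^0:=\frac{3\kappa\alpha\nu\tau^2\langle\psi,\psi\rangle}{2\lambda^2}\ge c\kappa|\alpha|\tau^2 .
\]
Choose $\gamma_0$ with $C\gamma_0\le1/2$. If $b>0$, then $b^0\le\frac32(e^b-1)+o_P(1)$. If $b\le0$, then $|e^b-1|\le|b|$, and so $b^0+|b|/2\le o_P(1)$. In both cases
\begin{equation}\label{eb}
e^{b_j}-1\ge c\kappa|\alpha|(j/m)^2-o_P(1).
\end{equation}

\medskip\noindent
\emph{Step 5: summation along the chain.}
By Theorem \ref{T:upper}, case (a), the probabilities of the first $d_0$ labels of $\y^\pm$ are estimated consistently. They are bounded away from zero, as are the probabilities of all prefixes of $\y^\pm$. By (\ref{logit}), all logit errors along $\y^\pm$ are therefore $O(1)$ with probability tending to one. In the block, each factor of type 2 or 3 is then $1-O(m^{-2})$ under both $P$ and $\hat P$.

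Minus the logarithm of the factor of type 1 with index $j$ is $(\gamma/m)e^{\mp1}(1+o(1))$ under $P$. By (\ref{apriori}) and (\ref{defb}) it is $(\gamma/m)e^{\mp1+b_j}(1+o(1))$ under $\hat P$, simultaneously for all $j$. Hence
\[
\log\frac{\hat P(\y^-|\x)}{\hat P(\y^+|\x)}=\log\frac{P(\y^-|\x)}{P(\y^+|\x)}-(e-e^{-1})\frac\gamma m\sum_{j=0}^{m-1}(e^{b_j}-1)+o_P(1).
\]
The positive part of $c\kappa|\alpha|(j/m)^2-(e^{b_j}-1)$ is bounded. By (\ref{eb}), its mean tends to zero uniformly in $j\ge\sqrt m$. Its average over all $j$ is therefore $o_P(1)$, and the Lemma follows.
\end{proof}

We can now prove the Theorem. Write $P(\y^\pm|\x)=\sigma(\mp\vartheta)\Pi_n^\pm$, where $\Pi_n^\pm$ do not depend on $\vartheta$. At $\x$, the chain leaves $\y^\pm$ within layer $\ell$ with probability at most $e^{-\ell/2}$, and within a block with probability at most $3\gamma$. So $\Pi_n^\pm\in[0.99,1]$ whenever $\sum\gamma\le\gamma_0$.

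\emph{Part (a).} Use a single block, as in Lemma \ref{L:bias}, with $\kappa=(c_0/3)^{3/2}$, $\alpha=\operatorname{sign}\nu$ and $\gamma=\gamma_0$. Then $K_n=3m+d_0\sim c_0n^{2/3}$ is non-decreasing. The sequences $\Pi_n^\pm$ converge, since the products over the layers are monotone and the block contributes a factor tending to $\exp(-\gamma e^{\mp1})$. Choose $\vartheta\in[-1,1]$ so that
\[
\log\frac{P(\y^-|\x)}{P(\y^+|\x)}\to\min\{1/2,\;c_2\kappa\gamma_0/2\}.
\]
The remaining vectors have total probability at most $0.01$, so assumption 1 holds with $\ys=\y^-$. By Lemma \ref{L:bias}, $\hat P(\y^-|\x)<\hat P(\y^+|\x)$ with probability tending to one.

\emph{Part (b).} Take $\vartheta=1$. For $r\ge1$ put $\alpha_r=2^{-r}\operatorname{sign}\nu$, $\gamma_r=2^{-r}\gamma_0$ and $\kappa_r=2/(c_2|\alpha_r|\gamma_r)$. Wherever blocks with these parameters are placed, and for every length of the chain, we have $P(\y^-|\x)>0.7$ and $\log[P(\y^-|\x)/P(\y^+|\x)]<1.1$. Thus assumption 1 holds with $\ys=\y^-$.

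Suppose blocks $1,\ldots,r-1$ have been placed. Add the block $(\lfloor(\kappa_rn_r)^{2/3}\rfloor,\alpha_r,\gamma_r)$, and let $k_r$ be the index of its last label. Choose $n_r>n_{r-1}$ so large that:
\begin{itemize}
\item the new block follows a later layer than the earlier blocks;
\item $k_r\le4(\kappa_rn_r)^{2/3}\le\min(M_nn^{2/3},n^{3/4})$ for all $n\ge n_r$;
\item with $n_r$ observations and $k_r$ labels, the estimators exist and $\hat P(\y^-|\x)<\hat P(\y^+|\x)$ with probability at least $1-1/r$.
\end{itemize}
The last requirement can be met by Lemma \ref{L:bias}. Later blocks do not change the first $k_r$ labels, so this defines a fixed chain. Put $K_n=k_r$ for $n_r\le n<n_{r+1}$, and $K_n=1$ for $n<n_1$. Assumption 4 holds by (\ref{chernoff}), and $P[\yh=\ys]\le1/r$ at $n=n_r$. \qed

\subsection{Proof of Theorem \ref{T:nn}}\label{pf:nn}

Since $s^2\dot\sigma(s)\le1$, we always have $\theta_k'H_k\theta_k\le n$. For large $n$ the event in assumption 4 has positive probability, so $\|\theta_k\|\le c_1^{-1/2}$ for all $k\le K_n$. By Lemma \ref{L:stab}, the functions $P(\y|\cdot)$ are Lipschitz with constant $c_1^{-1/2}$, uniformly in $\y$ and $n$.

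By the law of large numbers, any ball around $\x$ contains the $q_n$ nearest feature vectors with probability tending to one. Given the features, the mean frequency of $\y$ among the neighbours is therefore $P(\y|\x)+o_P(1)$, uniformly in $\y$. The conditional variances of the frequencies, summed over $\y$, are at most $1/q_n$. So the frequencies are uniformly consistent, and assumption 1 completes the proof. \qed

\subsection{Auxiliary facts}

We use two published concentration inequalities.

\begin{Lemma}\label{L:conc}
(i) \citep[Theorem 1.1]{Klein2005}. Let $V_i$ be independent centred random vectors in $(\mathbb R^d,\|\cdot\|_*)$ with $\|V_i\|_*\le b$. Suppose $\sum_iE(f'V_i)^2\le\varsigma^2$ for all $f$ in the dual unit ball. Then $Z=\|\sum_iV_i\|_*$ satisfies, for $r>0$,
\[
P(Z\ge EZ+r)\le\exp\{-r^2/(2\varsigma^2+4bEZ+3br)\}.
\]
(ii) \citep[Theorem 1.1]{Tropp2012}. Let $V_i$ be independent positive semidefinite $d\times d$ matrices with $\|V_i\|\le b$ and $\sum_iEV_i=\mathrm{Id}$. Then $P(\|\sum_iV_i-\mathrm{Id}\|>\delta)\le2d\exp\{-\delta^2/(3b)\}$ for $0<\delta<1$.
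\end{Lemma}

The next Lemma is an expansion of the type studied by \citet{Portnoy1985}, \citet{Mammen1989} and \citet{Li2026}. Its proof uses localization by convexity \citep{Hjort1993} and the self-concordance of the logistic loss \citep{Bach2010}. We need a version in which the logits are arbitrary, a few observations may have large leverage, and the quantity $\beta$ below need not be small.

\begin{Lemma}\label{L:mle}
Let $\z_1,\ldots,\z_n\in\mathbb R^d$ be fixed. Let $y_i$ be independent Bernoulli variables with means $\sigma(\z_i'\theta)$ and variances $w_i$. For $G\subset\{1,\ldots,n\}$ put
\[
H=\sum_{i\in G}w_i\z_i\z_i',\qquad s=\sum_{i\in G}\z_i(y_i-\sigma(\z_i'\theta)),
\]
and assume that $H$ is invertible. Let $\mathcal Z\supset\{\z_i:i\in G\}$ be a finite set on which $\|\z\|^2_{H^{-1}}\le h$. Suppose that $t\ge1$, $ht\le1/72$ and $\omega:=\sqrt h\sum_{i\notin G}\|\z_i\|_{H^{-1}}\le1/16$. Put $\beta=h(\sqrt d+t)$. Then, with probability at least $1-(2|\mathcal Z|+1)e^{-t}$, the maximum likelihood estimator $\hat\theta$ based on all $n$ observations exists and is unique, and
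\[
\max_{\z\in\mathcal Z}|\z'H^{-1}s|\le3\sqrt{ht},\qquad\sqrt h\,\|\hat\theta-\theta-H^{-1}s\|_H\le C(\beta+\beta^2+\omega),
\]
where $C$ is absolute. In particular, $|\z'(\hat\theta-\theta)|$ is at most the sum of the two bounds for all $\z\in\mathcal Z$.
\end{Lemma}

\begin{proof}
After a linear change of coordinates, $H=\mathrm{Id}$. For $\z\in\mathcal Z$, the sum $\z's$ has variance at most $h$ and summands bounded by $h$. Bernstein's inequality gives the first bound with probability at least $1-2|\mathcal Z|e^{-t}$. On this event $\xi_i:=\z_i's$ satisfies $\xi_i^2\le1/8$ for $i\in G$.

Consider the norm $\|v\|_*=(\sum_Gw_i(\z_i'v)^4)^{1/4}\le h^{1/4}\|v\|$. For $i\in G$,
\[
E\xi_i^4\le3\|\z_i\|^4+\sum_{l\in G}w_l(\z_i'\z_l)^4\le4h\|\z_i\|^2 .
\]
Since $\sum_Gw_i\|\z_i\|^2=d$, we get $E\|s\|_*\le(4hd)^{1/4}$. Lemma \ref{L:conc}(i) applies with $b=h^{3/4}$ and $\varsigma=h^{1/4}$. With probability at least $1-e^{-t}$ it gives $\|s\|_*\le Ch^{1/4}(d^{1/4}+\sqrt t)$, and hence
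\begin{equation}\label{fourth}
h\sum_{i\in G}w_i\xi_i^4\le C\beta^2 .
\end{equation}

The rest of the argument is deterministic. Let $l$ be the log-likelihood. For $\rho\in\mathbb R^d$ put $r_i=\z_i'\rho$, $R=\sqrt h\|\rho\|$ and $\eta_i=\z_i'\theta$. Using $\rho's=\sum_Gw_ir_i\xi_i$, we have
\begin{align*}
-\rho'\nabla l(\theta+s+\rho)\ge{}&\sum_{i\in G}r_i\{\sigma(\eta_i+\xi_i+r_i)-\sigma(\eta_i+\xi_i)\}\\
&+\sum_{i\in G}r_i\{\sigma(\eta_i+\xi_i)-\sigma(\eta_i)-w_i\xi_i\}-\omega R/h .
\end{align*}
From $|\ddot\sigma|\le\dot\sigma$ it follows that $e^{-|a|}\le\dot\sigma(\eta+a)/\dot\sigma(\eta)\le e^{|a|}$. Let $\phi(r)=r^2/(1+|r|)$. A term of the first sum is at least $e^{-|\xi_i|}w_i|r_i|(1-e^{-|r_i|})\ge w_i\phi(r_i)/2$. A term of the second sum is, in absolute value, at most
\[
w_i|r_i|\xi_i^2\le w_i\phi(r_i)/4+2w_i\xi_i^4 .
\]
The last inequality follows from $\xi_i^2\le1/8$ if $|r_i|\ge1$, and from $|r_i|\xi_i^2\le r_i^2/8+2\xi_i^4$ otherwise. For $i\in G$ we have $|r_i|\le R$, so $h\sum_Gw_i\phi(r_i)\ge R^2/(1+R)$. Together with (\ref{fourth}) this gives
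\[
-h\rho'\nabla l(\theta+s+\rho)\ge\tfrac18\min(R,R^2)-\omega R-C\beta^2 .
\]
If $R\ge16\omega$, then $\omega R\le\min(R,R^2)/16$. The right side is therefore positive when $R$ is a sufficiently large absolute multiple of $\beta+\beta^2+\omega$. On the corresponding sphere $l$ decreases in the outward direction, so its maximum over the ball is attained in the interior. Since $l$ is strictly concave, this point is its unique global maximizer.
\end{proof}

\begin{Lemma}\label{L:indep}
The functions $1,X,\sigma(X),\ddot\sigma(X)$ form a basis of the functions on $\{0,1,2,3\}$. In the expansion of $\dot\sigma(X)$ in this basis, the coefficient $\nu$ of $\ddot\sigma(X)$ is not zero.
\end{Lemma}
\begin{proof}
The first three functions are independent because $\sigma$ is strictly concave on $[0,3]$. Suppose that $\ddot\sigma-a_0-a_1X-a_2\sigma$ vanishes at the four points. By Rolle's theorem its derivative $(1-a_2)\dot\sigma-6\dot\sigma^2-a_1$ has three zeros in $(0,3)$. This is impossible, since it is a quadratic polynomial in the strictly monotone function $\dot\sigma$.

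Suppose now that $\dot\sigma-a_0-a_1X-a_2\sigma$ vanishes at the four points. Its second derivative equals $\dot\sigma\cdot\{(3q^2-1)/2+a_2q\}$ with $q=2\sigma-1$, and has two zeros in $(0,3)$. But $q$ is positive and increasing there, while the roots of the quadratic have product $-1/3$. This contradiction shows that $\nu\neq0$.
\end{proof}

\end{document}
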